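\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Stochastic Learning Rates Give Nonconvex Gradient Descent\\ Almost the Rate of Cubic Newton in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the almost-sure convergence of nonconvex gradient descent can be accelerated when only its learning rate may be changed. The objective is bounded below, has Lipschitz gradient and Hessian, and its dimension is fixed. For every $\beta<2/3$, a positive stochastic learning rate is constructed under which the smallest gradient norm among the first $k$ iterates is almost surely $o(k^{-\beta})$. From a random initial point, the same rate holds for second-order stationarity. The limit $2/3$ is the exponent of the cubic-regularized Newton method, whereas the best known exponent for learning-rate schemes is $4/7$. The scheme uses function values and gradient norms for backtracking, but no momentum, added noise or Hessians. Gradients are exact or come from polynomially growing minibatches, and the constants grow very rapidly with the dimension. It is also shown that bounded learning rates cannot guarantee an exponent above $1/2$, and that neither they nor predetermined deterministic schedules can guarantee second-order stationarity.
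\end{abstract}

\section{Introduction}

Gradient descent and Stochastic Gradient Descent (SGD) owe much of their popularity to their simplicity. They store one point and move it along one gradient, so the only quantity left to the designer is the learning rate. Mamalis, Stipanovi\'c and Voulgaris \cite{MSV} proposed making this quantity random. They multiply the stepsize $\eta_k$ by a random variable $u_k$, called the stochasticity factor (SF), with the aim of accelerating almost-sure (a.s.) convergence on nonconvex problems. Their bounds multiply the deterministic-learning-rate bound $o(1/\sum_{t<k}\eta_t)$ of \cite{SGD21} on the smallest squared gradient norm by a function of the moments of $u_k$. Under their hypotheses this function stays between two positive constants, so the order of convergence does not change. This leaves the question of which orders an adaptive and stochastic learning rate can reach.

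For objectives with Lipschitz gradient and Hessian there are three benchmarks for reaching gradient norm $\varepsilon$. Standard gradient descent takes $O(\varepsilon^{-2})$ iterations. Momentum methods take $\tilde O(\varepsilon^{-7/4})$ \cite{CDHS17}, and with added noise they reach second-order stationary points in that time \cite{JNJ}. The cubic-regularized Newton method reaches such points in $O(\varepsilon^{-3/2})$ iterations \cite{NP}. The exponent $3/2$ is sharp for that method even in one dimension \cite{CGT10}, and for all methods when the dimension may grow with $1/\varepsilon$ \cite{CDHS20}. In fixed dimension it can also be attained by assembling Hessians from finite differences \cite{CGT12}.

The closest results on learning rates alone are those of Liu, Zeng and Zhang \cite{LZZ} and of He and Jiang \cite{HJ}. They reach gradient norm $\varepsilon$ in $\tilde O(\varepsilon^{-7/4})$ and $O(\varepsilon^{-7/4})$ iterations respectively. These bounds are dimension-free and match the dimension-free lower bound of \cite{Zhou}. Regarding saddle points, randomly initialized gradient descent avoids strict ones in the limit \cite{Lee,MB}, but with a standard stepsize it can need exponential time to do so \cite{Du}. On convex problems, random stepsizes accelerate separable objectives \cite{AP}, and nested long and short steps exploit gaps in the spectrum \cite{Oymak,BSLS}.

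This work shows that, in fixed dimension, a stochastic learning rate takes gradient descent past the momentum benchmark and arbitrarily close to the Newton benchmark. Its contributions are:
\begin{itemize}
\item A stochastic learning rate with backtracking that reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-3/2-\kappa})$ iterations with high probability, for any fixed dimension and any $\kappa>0$. The objective is bounded below and has Lipschitz gradient and Hessian. Gradients are exact or come from growing minibatches.
\item The same bound for second-order stationary points when the initial point is random. No noise is added to the iterates, and the gradient noise may be zero.
\item Examples showing that bounded learning rates, which include those of \cite{MSV}, can give neither guarantee, and that predetermined deterministic schedules cannot give the second.
\end{itemize}

Section \ref{sec:form} states the assumptions and defines the scheme. Section \ref{sec:rates} contains the convergence rates and their proof. Section \ref{sec:disc} discusses which properties of the learning rate are needed, and Section \ref{sec:concl} concludes.

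\section{Problem Formulation and Assumptions}\label{sec:form}

The problem is to minimize $f(x)=\E_v[f_v(x)]$ over $x\in\R^d$, where $f_*:=\inf f>-\infty$ and derivatives commute with the expectation. The iteration is
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\gamma_k\nabla F_k(x_k),\qquad \gamma_k=\eta_ku_k,
\end{equation}
where $F_k$ is the average of $f_v$ over a minibatch. Gradient descent is the case $f_v=f$.

\begin{assumption}\label{as:smooth}
Each $f_v$ is twice differentiable, with $\|\nabla^2f_v(x)\|\le1/2$ and $\|\nabla^2f_v(x)-\nabla^2f_v(y)\|\le\|x-y\|$ for all $x,y$.
\end{assumption}
General bounds $L$ and $\rho$ reduce to these after replacing $f_v(x)$ by $\rho^2(2L)^{-3}f_v(2Lx/\rho)$.

\begin{assumption}\label{as:noise}
The initial point is independent of all other randomness and satisfies $f(x_0)-f_*\le\Delta$. For some $\sigma\ge0$ and all $x$,
\[
\E_v\|\nabla f_v(x)-\nabla f(x)\|^2+\E_v\|\nabla^2f_v(x)-\nabla^2f(x)\|_{\rm F}^2\le\sigma^2(1+f(x)-f_*).
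\]
\end{assumption}
Given Assumption \ref{as:smooth}, this variance bound follows from the Expected Smoothness condition \cite{KR} used in \cite{MSV}. The next assumption is needed only for second-order stationarity.

\begin{assumption}\label{as:init}
The point $x_0$ has a density that is bounded by $R$ and supported in a ball of radius $R$.
\end{assumption}

For a symmetric matrix $H$ let $\nu(H)=\max\{0,-\lambda_{\min}(H)\}$. Following \cite{NP}, second-order stationarity is measured by
\[
\chi(x)=\max\{\|\nabla f(x)\|,\ \nu(\nabla^2f(x))^2\}.
\]
The proof uses the area formula \cite[Section 3.3]{EG}, in the following form.

\begin{lemma}\label{lem:area}
If $\Psi:\R^d\to\R^d$ is $C^1$ and $\varphi\ge0$ is measurable, then
\[
\int\varphi(x)\,|\det D\Psi(x)|\,dx=\int\sum_{x\in\Psi^{-1}(y)}\varphi(x)\,dy .
\]
\end{lemma}

The learning rate is defined next. It guesses the positive spectrum of the Hessian at random, cycles through stepsizes built from the guess, and keeps the guess until a step fails a test.

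\paragraph{Epochs.} Fix an integer $n\ge2$, and set $n_1=n$, $n_{s+1}=2n(n_s+2)^d$ and $\ell=(n_{d+1}+2)^d$. The run is divided into epochs $p=p_0,p_0+1,\dots$, where $p_0$ is sufficiently large in terms of $d$ and $n$. Epoch $p$ has the parameters
\begin{gather*}
\mu=2^{-p},\qquad \theta=\mu^{1/n},\qquad w_s=\mu^{1/n_s},\qquad r=\mu\theta^{d+4},\\
K=\lceil r^{-3}\rceil,\qquad b=\max\{1,\lceil\sigma^2r^{-8}\rceil\},
\end{gather*}
and consists of $K$ rounds. In particular, $p_0$ is large enough that
\begin{equation}\label{eq:small}
\theta=w_1<\dots<w_{d+2}\le\frac1{60d},\qquad \ell r\le\theta\mu,\qquad \mu+\ell\theta^2\le\frac\theta4 .
\end{equation}

\paragraph{Guesses.} Draw $s$ uniformly from $\{1,\dots,d+1\}$ and $q$ uniformly from $\{0,\dots,d\}$. Draw $q$ independent numbers whose logarithms are uniform on $[\log\mu,0]$, sort them as $z_1>\dots>z_q$, and put $z_{q+1}=\mu$. Repeat the whole draw until
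\begin{equation}\label{eq:sep}
z_{i+1}\le(1-w_{s+1}^2)\,z_i\qquad(1\le i\le q).
\end{equation}
The result is a \emph{guess}, with \emph{width} $w=w_s$.

\paragraph{Words.} A guess determines a finite sequence of indices $j(1),j(2),\dots$, called its \emph{word}. Start from $\Lambda_i(0)=1$ for $i\le q$. At position $t$, let $j(t)$ be the least $i\le q$ with $\Lambda_i(t-1)>\mu/(4z_i)$, or $q+1$ if there is none. Then set
\begin{equation}\label{eq:levels}
\frac{\Lambda_i(t)}{\Lambda_i(t-1)}=
\begin{cases}2z_i/z_{j(t)},&i<j(t),\\ w,&i=j(t),\\ 1,&i>j(t).\end{cases}
\end{equation}
The word ends with the first occurrence of $q+1$.

\paragraph{Rounds.} A round that starts at the point $X$ proceeds as follows.
\begin{enumerate}
\item If it is the first round of the epoch, or the preceding round was interrupted, draw a new guess. Otherwise keep the current one.
\item Draw $b$ independent samples. Their average loss $F$ is used throughout the round.
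\item For each position $t$ of the word, perform one iteration (\ref{eq:sgd}) with a fresh SF $u_k\sim\mathcal U[1-w/2,1]$ and stepsize $\eta_k=2^{-h_k}/z_{j(t)}$. Here $h_k\ge0$ is the least integer for which
\begin{equation}\label{eq:test}
\|x_{k+1}-x_k\|\le r\qquad\text{and}\qquad F(x_{k+1})\le F(X).
\end{equation}
If $h_k>0$, the round ends after this iteration and is called \emph{interrupted}.
\end{enumerate}
A round that is not interrupted is \emph{complete}. Since $F(x_k)\le F(X)$, and a learning rate of at most $2$ does not increase $F$, the backtracking stops with
\begin{equation}\label{eq:h}
h_k\le1+\log_2\frac{1+\|\nabla F(x_k)\|}{\mu r}.
\end{equation}
The nesting of long and short steps in a word follows the idea of \cite{BSLS}, and (\ref{eq:test}) is a nonmonotone line search in the spirit of \cite{GLL}.

\section{Accelerated Nonconvex Almost-Sure Convergence Rates}\label{sec:rates}

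\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $0<\beta<2/3$. Let $n$ be the least positive integer with
\[
\beta_n:=\frac{2n-40d}{3(n+d+4)}>\beta .
\]
Let Assumptions \ref{as:smooth} and \ref{as:noise} hold, and run (\ref{eq:sgd}) with the learning rates and minibatches of Section \ref{sec:form}.

\textit{1.1.} There are $C,c>0$, depending only on $d,\beta,\Delta$, such that $\PP(\min_{t<k}\|\nabla f(x_t)\|>k^{-\beta})\le Ck^{-c}$ for all $k\ge1$. Moreover,
\[
\min_{t<k}\|\nabla f(x_t)\|=o(k^{-\beta})\quad a.s.
\]

\textit{1.2.} If Assumption \ref{as:init} also holds, there are $C,c>0$, depending only on $d,\beta,\Delta,R$, such that $\PP(\min_{t<k}\chi(x_t)>k^{-\beta})\le Ck^{-c}$ for all $k\ge1$. Moreover,
\[
\min_{t<k}\chi(x_t)=o(k^{-\beta})\quad a.s.
\]
\end{theorem}

Three remarks precede the proof. First, take $1/\beta=3/2+\kappa$. With probability $1-O(\varepsilon^{c})$, one of the first $\lceil\varepsilon^{-3/2-\kappa}\rceil$ iterates then has $\|\nabla f\|\le\varepsilon$ and, in case 1.2, also $\nabla^2f\succeq-\sqrt\varepsilon\,I$. For the squared gradient norm considered in \cite{MSV}, the exponent approaches $4/3$. It is $1$ for standard gradient descent and $8/7$ in \cite{LZZ,HJ}.

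Second, the theorem concerns exponents in fixed dimension. The constants and $p_0$ are enormous as functions of $d$ and $\beta$, so there is no conflict with \cite{Zhou} and no claim of practical efficiency. The rate counts iterations. When $\sigma>0$ the minibatch size grows like $\sigma^2k^{8/3}$, and no improvement in sample complexity is claimed. By Lemma \ref{lem:count} below, an iteration uses one gradient of $F$ and, on average, $O(1)$ values of $F$.

Third, the proof rests on the fact that a word damps each guessed eigenvalue only as much as its final, longest step requires. This has two consequences. Errors caused by the variation of the Hessian stay small, which gives 1.1. Also, no word contracts any eigendirection by much, even if the guess is wrong. A complete round therefore expands volume wherever there is enough negative curvature, and the total expansion is limited. This gives 1.2.

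In the proof, $C$ denotes constants that may change between occurrences. In Lemmas \ref{lem:word}--\ref{lem:descent} they depend only on $d$ and $n$. Afterwards they may also depend on $\Delta$ and, in Section \ref{sec:vol}, on $R$.

\subsection{Properties of the words and guesses}

\begin{lemma}\label{lem:word}
The word of every guess has the following properties.
\begin{enumerate}
\item[(a)] Always $\Lambda_i(t)\le1$. If $i<j(t)$, then $\Lambda_i(t-1)\le\mu/(4z_i)$, and $\Lambda_i(t')\le1/2$ for all $t'\ge t-1$.
\item[(b)] For $t\ge1$, $\Lambda_i(t)\ge w\mu/(4\min\{z_i,z_{j(t)}\})$.
\item[(c)] Its length is at most $(n_s+2)^d\le\ell$.
\item[(d)] Let $Q(\lambda)=\prod_t(|1-\lambda/z_{j(t)}|+w)$, with the product over the whole word. Then $Q(\lambda)\ge\theta^2/C$ for all real $\lambda$, and $Q(\lambda)\ge\max\{1,|\lambda|/\mu\}$ for $\lambda<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
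(a) If $i<j(t)$, the choice of $j(t)$ gives $\Lambda_i(t-1)\le\mu/(4z_i)$. Hence $\Lambda_i(t)\le\mu/(2z_{j(t)})\le1/2$. At all other positions $\Lambda_i$ does not increase.

(b) The value $\Lambda_i$ decreases only when it exceeds $\mu/(4z_i)$, and then by the factor $w$. Thus $\Lambda_i\ge w\mu/(4z_i)$ at all times. This is the claim for $i\ge j(t)$. For $i<j(t)$, apply this bound at $t-1$ and multiply by $2z_i/z_{j(t)}$.

(c) We have $w^{n_s+1}=\mu w\le\mu/(4z_i)$. So an index $i\le q$ occurs at most $n_s+1$ times in any stretch that contains no larger index. Let $T_i$ count the positions with index at least $i$. The word ends with $q+1$, so $T_{q+1}=1$ and $T_i\le(n_s+2)T_{i+1}$.

(d) For $\lambda<0$ every factor is at least $1$, and the last is at least $|\lambda|/\mu$. In general, $\log Q$ is concave between consecutive points $z_i$ and increases away from $[z_{q+1},z_1]$. Its minimum is therefore attained at some $z_i$.

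Put $\omega=w_{s+1}^2$, so that $\omega^{(n_s+2)^d}=\theta$. For $i\le q$, (\ref{eq:sep}) shows that each factor of $Q(z_i)$ is at least $\omega/2$ times the corresponding ratio in (\ref{eq:levels}). By (b), the final value of $\Lambda_i$ is at least $w/4$. By (c), it follows that $Q(z_i)\ge2^{-\ell}\theta w/4$. Similarly $Q(z_{q+1})\ge\theta w$. Finally, $w\ge\theta$.
\end{proof}

A guess \emph{fits} a symmetric matrix \emph{with tolerance $\tau$} if each eigenvalue $\lambda$ satisfies either $\lambda\le(1+\tau)\mu$, or $|\lambda-z_i|\le\tau z_i$ for some $i\le q$.

\begin{lemma}\label{lem:guess}
Let $H$ be symmetric with $\|H\|\le1/2$. With probability at least $\theta^{d+1}$, a new guess fits $H$ with tolerance $w/4$.
\end{lemma}

\begin{proof}
List $\mu$ and the eigenvalues above $\mu$ in increasing order. There are at most $d$ gaps between consecutive logarithms. By (\ref{eq:small}), the $d+1$ intervals $(w_s/(20d),\,3w_{s+1}^2)$, $1\le s\le d+1$, are disjoint. Fix an $s$ whose interval contains none of the gaps.

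Split the list at the gaps of size at least $3w_{s+1}^2$. Each resulting cluster has logarithmic diameter at most $w/20$, where $w=w_s\le w_{s+1}^2$. The lowest cluster contains $\mu$ and lies below $(1+w/4)\mu$. Let $q$ be the number of other clusters, numbered from the top.

Suppose that a draw selects these $s$ and $q$, and that each $\log z_i$ is within $w/20$ of the logarithm of the least point of cluster $i$. Then $\log(z_i/z_{i+1})\ge2w_{s+1}^2$, which implies (\ref{eq:sep}). Every $\lambda$ in cluster $i$ has $|\log(\lambda/z_i)|\le w/10$, so the guess fits with tolerance $w/4$. This event has probability at least
\[
(d+1)^{-2}\Big(\frac{\theta}{10\log(1/\mu)}\Big)^d\ge\theta^{d+1}
\]
when $p_0$ is large. Conditioning on (\ref{eq:sep}) can only increase it.
\end{proof}

\subsection{Descent under a fitting guess}

\begin{lemma}\label{lem:descent}
Consider a round that starts at $X$ and whose guess fits $H=\nabla^2F(X)$ with tolerance $w/2$. If the round is interrupted, it decreases $F$ by at least $\mu r^2/80$.
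\end{lemma}

\begin{proof}
Index the steps within the round. Let $y_1=X,\dots,y_m$ be points reached without halving, and let $g_t=\nabla F(y_t)$. Let $y_{m+1}$ be any trial point from $y_m$, with or without halving, at distance at most $r$. Write $y_{t+1}=y_t-\gamma_tg_t$ and $N^2=\max_{t\le m}\gamma_t\|g_t\|^2$. It will be shown that
\begin{equation}\label{eq:descent}
F(y_{m+1})\le F(X)-N^2/20 .
\end{equation}
This suffices. By (\ref{eq:descent}), a trial that passes the length test in (\ref{eq:test}) also passes the value test. The last step of an interrupted round therefore has length greater than $r/2$. Since $\gamma_m\le1/\mu$, this gives $N^2\ge\mu r^2/4$.

Step $t$ has length at most $N/\sqrt{z_{j(t)}}$. The total length $D$ of the $m$ steps thus satisfies $D\le\min\{\ell r,\ell N/\sqrt\mu\}$, and hence
\begin{equation}\label{eq:D}
D^2/\sqrt\mu\le C\theta N,\qquad D^3\le C\theta N^2 .
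\end{equation}
Since the Hessian is Lipschitz,
\begin{equation}\label{eq:grec}
g_{t+1}=(I-\gamma_tH)g_t+e_t,\qquad \|e_t\|\le\ell rN/\sqrt{z_{j(t)}} .
\end{equation}
Let $M(y)=\langle g_1,y-X\rangle+\frac12\langle y-X,H(y-X)\rangle$. Then $\|\nabla M(y_t)-g_t\|\le D^2/2$ and $F(y_{m+1})-F(X)\le M(y_{m+1})+D^3/6$.

Let $j_*=\max_{t\le m}j(t)$. Call an eigenvalue of $H$ \emph{large} if it exceeds $(1+w/2)z_{j_*}$. Split $g_t=g_t^++g_t^-$ and $M=M^++M^-$ along the eigenspaces of the large eigenvalues and of the remaining ones.

\emph{Large eigenvalues.} Fix a vector $\xi$ of an orthonormal eigenbasis, with large eigenvalue $\lambda$. Then $|\lambda-z_i|\le wz_i/2$ for some $i<j_*$. Put $a_t=|\langle\xi,g_t\rangle|/\sqrt\lambda$.

For a step without halving, $|1-\gamma_t\lambda|\le\Lambda_i(t)/\Lambda_i(t-1)$. Indeed, $\gamma_t\lambda\in[1-w,1+w]$ if $i=j(t)$, and $0\le\gamma_t\lambda\le2z_i/z_{j(t)}$ in all cases. By Lemma \ref{lem:word}(b),
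\[
\frac{\|e_t\|}{\sqrt\lambda}\le\frac{2\ell rN}{\sqrt{z_iz_{j(t)}}}\le\frac{8\ell r}{w\mu}\,N\Lambda_i(t)\le C\theta N\Lambda_i(t).
\]
Induction in (\ref{eq:grec}) now gives
\begin{equation}\label{eq:a}
a_t\le\Lambda_i(t-1)(a_1+C\theta N)\qquad(t\le m).
\end{equation}
At the last step, $1-\gamma_m\lambda$ is a convex combination of $1$ and its value without halving. Since $i<j_*$, Lemma \ref{lem:word}(a) yields
\[
a_{m+1}\le\max\{\Lambda_i(m-1),\Lambda_i(m)\}(a_1+C\theta N)\le a_1/2+C\theta N .
\]
Let $B^2=\sum_\xi a_1^2$, summed over the basis vectors with large eigenvalues. Using (\ref{eq:D}) and $\lambda\ge\mu$,
\begin{equation}\label{eq:Mplus}
M^+(y_{m+1})=\frac12\sum_\xi\Big(\frac{\langle\xi,\nabla M(y_{m+1})\rangle^2}{\lambda}-a_1^2\Big)\le-\frac{B^2}4+C\theta^2N^2 .
\end{equation}
Furthermore, $\gamma_t\lambda\Lambda_i(t-1)^2\le2$. For $i\ge j(t)$ this follows from $\gamma_t\lambda\le2$, and for $i<j(t)$ from Lemma \ref{lem:word}(a). Thus (\ref{eq:a}) gives
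\begin{equation}\label{eq:Nplus}
\gamma_t\|g_t^+\|^2\le4B^2+C\theta^2N^2\qquad(t\le m).
\end{equation}

\emph{Remaining eigenvalues.} These include the negative ones, and all satisfy $\gamma_t\lambda\le1+w/2\le1.1$. Therefore
\[
M^-(y_{t+1})-M^-(y_t)\le-0.45\,\gamma_t\|g_t^-\|^2+\tfrac12\gamma_t\|g_t^-\|D^2\le-\tfrac14\gamma_t\|g_t^-\|^2+D^4/\mu .
\]
Put $S=\sum_{t\le m}\gamma_t\|g_t^-\|^2$. Summing over $t$ and using (\ref{eq:D}) and (\ref{eq:Mplus}),
\[
F(y_{m+1})-F(X)\le-(B^2+S)/4+C\theta N^2 .
\]
By (\ref{eq:Nplus}), $N^2\le4B^2+S+C\theta^2N^2$. The right side above is thus at most $-N^2/16+C\theta N^2$. This proves (\ref{eq:descent}) when $p_0$ is large.
\end{proof}

\subsection{Case 1.1: few rounds are interrupted}

Every step of an epoch has length at most that epoch's $r$, and $r^{-1}$ grows geometrically with $p$. Up to the end of epoch $p$ there are at most $2K$ rounds and $2\ell K$ iterations, and
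\begin{equation}\label{eq:range}
\|x_k-x_0\|\le Cr^{-2},\qquad\|\nabla f(x_k)\|\le Cr^{-2},\qquad f(x_k)-f_*\le Cr^{-4}.
\end{equation}
The last two bounds use smoothness and $\|\nabla f(x_0)\|^2\le\Delta$. For a round that starts at $X$, define the sampling error
\[
\zeta=\|\nabla F(X)-\nabla f(X)\|+\|\nabla^2F(X)-\nabla^2f(X)\| .
\]
Assumption \ref{as:noise}, (\ref{eq:range}) and the choice of $b$ give $\E\zeta^2\le Cr^4$. Call the round \emph{noisy} if $\zeta>\mu^2$. This has probability at most $C(r/\mu)^4\le C\theta^{d+2}$.

\begin{lemma}\label{lem:count}
Let $I_p$ be the number of interrupted rounds, and $Z_p$ the sum of the $h_k$, up to the end of epoch $p$. Then $\E[pI_p+Z_p]\le Cp\theta K$.
\end{lemma}

\begin{proof}
The function $f-F$ has a $2$-Lipschitz Hessian. A round from $X$ to $X'$ therefore satisfies
\[
f(X')-f(X)\le F(X')-F(X)+\ell r\zeta+(\ell r)^3/3 ,
\]
and $F(X')\le F(X)$ by (\ref{eq:test}). The last two terms have expected sum at most $C$ over any one epoch. Since $f\ge f_*$, the expected sum of the decreases $F(X)-F(X')$ up to the end of epoch $p$ is at most $Cp$.

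Call a round of epoch $p$ \emph{productive} if it decreases $F$ by at least $\mu r^2/80$. The expected number of productive rounds is at most
\[
\frac{Cp}{\mu r^2}\le Cp\,\theta^{d+4}K\le C\theta^{d+2}K .
\]

Call a guess \emph{accurate} if, at the point where it is drawn, it fits $\nabla^2f$ with tolerance $w/4$. At most $\theta^{d+2}K$ guesses of the epoch are used for $\theta^{-d-2}$ rounds or more. Consider any other accurate guess that is not the last guess of the epoch. Its final round is interrupted, and starts within distance $\theta^{-d-2}\ell r=\ell\mu\theta^2$ of the point where the guess was drawn. If that round is not noisy, its matrix $\nabla^2F(X)$ differs from the Hessian of $f$ at that point by at most $\mu^2+\ell\mu\theta^2\le w\mu/4$. By Weyl's inequality the guess fits $\nabla^2F(X)$ with tolerance $w/2$, and by Lemma \ref{lem:descent} the round is productive.

Thus every such guess ends in a noisy or productive round. The expected number of accurate guesses in the epoch is therefore at most $C\theta^{d+2}K$. By Lemma \ref{lem:guess}, each new guess is accurate with conditional probability at least $\theta^{d+1}$. The expected number of all guesses in the epoch is then at most $C\theta K$. Each interruption discards a guess, so the same bound holds for interruptions.

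A positive $h_k$ occurs only at the last step of an interrupted round. There $h_k\le C(p+\zeta)$, by (\ref{eq:h}) and (\ref{eq:range}). The expected sum of the $h_k$ over the epoch is thus at most $Cp\theta K+Cr^2K\le Cp\theta K$. Since $\theta K$ grows geometrically with $p$, summing over epochs completes the proof.
\end{proof}

By Markov's inequality, for $p\ge8$ the following holds with probability at least $1-Cp\theta$:
\begin{equation}\label{eq:event}
pI_p+Z_p\le K,\ \text{ and at least $3K/4$ rounds of epoch $p$ are complete and not noisy.}
\end{equation}
Take a complete round that is not noisy, and let $Y$ be the point from which its last step is taken. That step has learning rate at least $1/(2\mu)$ and length at most $r$, so $\|\nabla F(Y)\|\le2\mu r$. Consequently,
\begin{equation}\label{eq:Y}
\|\nabla f(Y)\|\le2\mu r+\zeta+(\ell r)^2\le C\mu^2,\qquad \nu(\nabla^2f(Y))\le\nu(\nabla^2F(X))+2\mu .
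\end{equation}

Given a large $k$, let $p$ be the last epoch with $2\ell K\le k$. This epoch ends by iteration $k$, and $k\le CK\le C\mu^{-3(n+d+4)/n}$. Hence
\begin{equation}\label{eq:convert}
\mu^2\le\mu^2\theta^{-40d}\le Ck^{-\beta_n},\qquad p\theta\le Ck^{-c}
\end{equation}
for some $c>0$. Since $\beta_n>\beta$, this proves the probability bound in 1.1, with small $k$ absorbed into $C$. The probabilities $Cp\theta=Cp2^{-p/n}$ are summable over $p$, so the a.s. rate follows from the Borel--Cantelli lemma. \qed

\subsection{Case 1.2: negative curvature expands volume}\label{sec:vol}

A long gradient step need not be injective, so expansion of volume could be offset by folding. The next lemma bounds this effect. The balance between Jacobians and folding is familiar from Ruelle's work on entropy production \cite{Ruelle}.

Let $\lambda_{k,1}\le\dots\le\lambda_{k,d}$ be the eigenvalues of $\nabla^2F_k(x_k)$, and let $w$ be the width in use at iteration $k$. Define
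\[
J_k=\prod_i|1-\gamma_k\lambda_{k,i}|,\qquad U_k=\min\Big\{1,\ \frac1w\min_i|1-\gamma_k\lambda_{k,i}|\Big\}.
\]
Sums and products over $k$ below run from the first iteration to the end of epoch $p$.

\begin{lemma}\label{lem:vol}
With probability at least $1-Cr^{-2d}e^{-K}$,
\[
\sum_k\log(1/U_k)\le CK\qquad\text{and}\qquad\sum_k\log J_k\le CK+Z_p .
\]
\end{lemma}

\begin{proof}
Condition on everything that precedes the draw of $u_k$. This fixes the $\lambda_{k,i}$ and the number $z$ in $\gamma_k=2^{-h_k}u_k/z$. Let $0<a<1$. The inequality $|1-2^{-h}u_k\lambda_{k,i}/z|\le wa$ requires $2^{-h}\lambda_{k,i}/z\in[0.9,1.2]$, which holds for at most one integer $h$. It then confines $u_k$ to an interval of length at most $2wa/0.9$. Hence $U_k\le a$ has conditional probability at most $5da$, and $U_k^{-1/2}$ has conditional expectation at most $C$. Therefore $\E\prod_kU_k^{-1/2}\le C^{2\ell K}$. By Markov's inequality, the first bound holds with probability at least $1-e^{-K}$.

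For the second bound, draw in advance for every round a minibatch, a guess to be used if one is needed, and $\ell$ uniform variables on $[0,1]$ to be rescaled into SFs. Fix all of these. The sequence $\mathbf h=(h_k)$ then determines the round boundaries, the guesses in use, and all $\gamma_k$ and $F_k$. In particular, no possible sequence $\mathbf h$ is a proper prefix of another, so
\begin{equation}\label{eq:kraft}
\sum_{\mathbf h}\prod_k2^{-h_k-1}\le1 .
\end{equation}

Fix $\mathbf h$, and let $\Omega_{\mathbf h}$ be the set of initial points in the support of $x_0$ that produce it. On this set the run is the composition $\Psi$ of the fixed $C^1$ maps $\Psi_k(x)=x-\gamma_k\nabla F_k(x)$. Moreover $|\det D\Psi|=\prod_kJ_k$, and $U_k$ is a fixed function of $x_k$.

Suppose that $\Psi_k(x)=\Psi_k(x')$ with $x\ne x'$, and let $r,\mu$ refer for the moment to the epoch of iteration $k$. Taylor's formula gives
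\[
wU_k(x)\|x'-x\|\le\|(I-\gamma_k\nabla^2F_k(x))(x'-x)\|\le\tfrac12\gamma_k\|x'-x\|^2 .
\]
Thus $\|x'-x\|\ge2w\mu U_k(x)\ge2rU_k(x)$, and the same holds with $x$ and $x'$ exchanged. Now consider the preimages $x$ of a point $y$ that satisfy $\|x-y\|\le r$. The open balls of radii $rU_k(x)$ around them are disjoint, and lie within distance $2r$ of $y$. Comparing volumes,
\[
\sum_{x:\ \Psi_k(x)=y,\ \|x-y\|\le r}(U_k(x)/2)^d\le1 .
\]
Every executed step passes the length test. Applying this inequality to the steps one at a time shows that, for every $y$,
\[
\sum_{x_0\in\Omega_{\mathbf h}\cap\Psi^{-1}(y)}\ \prod_k(U_k/2)^d\le1 .
\]

Return to the parameters of epoch $p$. By (\ref{eq:range}), $\Psi(\Omega_{\mathbf h})$ has volume at most $Cr^{-2d}$. Lemma \ref{lem:area} gives
\[
\int_{\Omega_{\mathbf h}}\prod_k(U_k/2)^dJ_k\,dx_0\le Cr^{-2d}.
\]
Sum over $\mathbf h$ with the weights in (\ref{eq:kraft}), use the bound on the density of $x_0$, and average over the variables drawn in advance. The result is
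\[
\E\prod_k2^{-h_k-1}(U_k/2)^dJ_k\le Cr^{-2d}.
\]
With probability at least $1-Cr^{-2d}e^{-K}$, this product is at most $e^K$. Taking logarithms and using the first bound proves the second.
\end{proof}

It remains to bound the Jacobians from below. Consider a complete round, with the parameters of its own epoch, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H=\nabla^2F(X)$. At each of its iterations $\gamma_k=u_k/z$, where $z=z_{j(t)}$. By Weyl's inequality and (\ref{eq:small}), $|\lambda_{k,i}-\lambda_i|\le\ell r\le wz$. Hence
\[
|1-\lambda_i/z|+w\le2|1-\gamma_k\lambda_{k,i}|+3w\le5|1-\gamma_k\lambda_{k,i}|/U_k .
\]
Multiply over the round and over $i$, and apply Lemma \ref{lem:word}(d). With $\log^+=\max\{0,\log\}$, this gives
\begin{equation}\label{eq:gain}
\sum_{k\text{ in the round}}\big(\log J_k+d\log(1/U_k)\big)\ge\log^+\frac{\nu(H)}\mu-2d\log\frac1\theta-C .
\end{equation}
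No assumption on the quality of the guess was made here. In an interrupted round $J_k\ge(wU_k)^d$, so the left side of (\ref{eq:gain}) is at least $-d\ell\log(1/\theta)\ge-Cp$.

Suppose that (\ref{eq:event}) and the conclusions of Lemma \ref{lem:vol} hold. This has probability at least $1-Cp\theta$. Sum over the at most $2K$ rounds up to the end of epoch $p$, noting that $\log(1/\theta)$ is smaller in earlier epochs. For large $p$,
\[
\sum_{\substack{\text{complete rounds}\\ \text{of epoch }p}}\log^+\frac{\nu(H)}\mu\le4dK\log\frac1\theta+C(K+pI_p+Z_p)\le5dK\log\frac1\theta .
\]
At most $K/4$ of these rounds can therefore have $\nu(H)>\mu\theta^{-20d}$. By (\ref{eq:event}) and (\ref{eq:Y}), at least half of the rounds of epoch $p$ contain an iterate $Y$ with
\[
\chi(Y)\le C\mu^2\theta^{-40d}.
\]
Both claims of 1.2 now follow from (\ref{eq:convert}) and the Borel--Cantelli lemma, as in Case 1.1. \qed

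\section{Discussion on the Stochastic Learning Rate}\label{sec:disc}

The scheme is random in two ways. The guesses replace knowledge of the spectrum. The uniform SF, whose support shrinks to $1$ as in \cite{MSV}, keeps $1/\gamma_k$ away from the eigenvalues of the Hessian. In contrast to \cite{MSV}, however, the learning rate is unbounded over the run. The next proposition shows what fails for bounded or predetermined learning rates. Part (a) adapts the contraction mechanism of \cite{Du}. Part (b) uses a singular gradient step, a phenomenon discussed in \cite{SM}.

\begin{proposition}\label{prop:lower}
In each case below there are a function $f$ that is bounded below and satisfies Assumption \ref{as:smooth}, a box with nonempty interior, and $c>0$, such that the conclusion holds for exact gradients, all $x_0$ in the box and all $k$.
\begin{enumerate}
\item[(a)] Let $\bar\gamma>0$, $0<\alpha\le1$ and $d=3$. For every sequence of learning rates in $[0,\bar\gamma]$, however chosen, $\|\nabla f(x_k)\|\ge c(k+1)^{-1/2-\alpha}$ and $\nu(\nabla^2f(x_k))\ge c$.
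\item[(b)] Let a deterministic sequence $\gamma_k\ge0$ be given and let $d=4$. For this sequence, $\nu(\nabla^2f(x_k))\ge c$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Case (a).} Let $\tau>0$ be a small absolute constant. Put
\[
v(s)=(1+\tau^2s^2)^{-(1+\alpha)/2},\qquad A_\pm(s)=1+2\cos2s\pm4\cos s .
\]
Then $|v'|\le\tau v$, $|A_\pm|\le7$, $|A_\pm'|\le8$ and $\min_\pm A_\pm(s)=4\cos^2s-4|\cos s|-1\le-1$. Define
\[
\Phi(s,y_+,y_-)=-\int_0^sv+\sum_\pm A_\pm(s)(1-\cos y_\pm),\qquad f=a\Phi .
\]
The function $\Phi$ is bounded below and has bounded second and third derivatives. Choose $0<a\le\tau/\bar\gamma$ small enough for Assumption \ref{as:smooth}. Whenever both $|y_\pm|\le1$, one of the derivatives $\partial^2f/\partial y_\pm^2$ is at most $-a/2$.

Let $V(s)=\int_0^s1/v$ and $G_\pm(s)=\int_0^s(A_\pm-\frac12)/v$. The function $A_\pm-1$ has the antiderivative $\sin2s\pm4\sin s$, which is bounded by $5$. For $s\ge0$ we have $V\ge s$ and $1/v\le1+\tau V$, so integration by parts gives
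\[
G_\pm(s)\ge(\tfrac12-10\tau)V(s)-5\ge s/4-5 .
\]
Take the box $0\le s\le1$, $|y_\pm|\le\tau e^{-12}$. On it $G_\pm\le7$. We claim that all iterates satisfy $s\ge0$ and $|y_\pm|e^{G_\pm(s)}\le\tau e^{-5}$, and hence $|y_\pm|\le\tau e^{-s/4}$.

Assume this at one iterate, put $\delta=a\gamma_k\le\tau$, and denote the next iterate by $(\tilde s,\tilde y_+,\tilde y_-)$. We have $|\sum_\pm A_\pm'(s)(1-\cos y_\pm)|\le8\tau^2e^{-s/2}\le\tau v(s)$. Thus $\tilde s-s=\delta v(s)(1+O(\tau))\ge0$. For small $\tau$ it follows that
\[
G_\pm(\tilde s)-G_\pm(s)=\delta\big(A_\pm(s)-\tfrac12+O(\tau)\big)\le\delta\big(A_\pm(s)-\tfrac14\big).
\]
On the other hand,
\[
|\tilde y_\pm|=|y_\pm-\delta A_\pm(s)\sin y_\pm|\le|y_\pm|e^{-\delta(A_\pm(s)-1/4)} .
\]
This proves the claim, and with it $\nu(\nabla^2f(x_k))\ge a/2$.

Each step increases $V(s)$ by at most a constant, so $s_k\le C(k+1)^{1/(2+\alpha)}$. The gradient bound follows from $\|\nabla f(x_k)\|\ge av(s_k)/2$ and $(1+\alpha)/(2+\alpha)\le1/2+\alpha$.

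\emph{Case (b).} Take $\alpha=1$, a sufficiently small absolute constant $a$, and $\bar\gamma=\tau/a$. Add a fourth coordinate $z$ with initial values in $[-1,1]$. If all $\gamma_k\le\bar\gamma$, case (a) applies.

Otherwise let $m$ be the first index with $\gamma_m>\bar\gamma$. Let $B(y)$ be smooth, equal to $1/(a\gamma_m)$ for $\|y\|_\infty\le1/2$ and to $-1$ for $\|y\|_\infty\ge1$. Since $1/(a\gamma_m)\le1/\tau$, its first three derivatives can be bounded independently of $a$. Let $\psi$ be a fixed smooth function of compact support with $\psi(z)=z^2/2$ on $[-1,1]$. Then $f=a(\Phi+B(y)\psi(z))$ satisfies Assumption \ref{as:smooth}.

Up to $x_m$, the coordinates $(s,y)$ evolve as in case (a), so the curvature bound holds. For $k\le m$ we have $z_{k+1}=(1-\gamma_k/\gamma_m)z_k$, so $z_{m+1}=0$. The hyperplane $z=0$ is invariant. On it $\nu(\nabla^2f)\ge a/2$ everywhere: use a direction $y_\pm$ if $\|y\|_\infty\le1$, and the direction $z$ otherwise.
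\end{proof}

Part (a) applies to every decreasing stepsize multiplied by a bounded SF, whatever the distribution of the SF. Part (b) does not cover deterministic rules with feedback, and it is not claimed that the first-order rate in 1.1 requires randomness.

\section{Conclusion and Future Work}\label{sec:concl}

For objectives with Lipschitz gradient and Hessian in fixed dimension, an adaptive stochastic learning rate brings the a.s. convergence exponent of gradient descent arbitrarily close to that of cubic-regularized Newton. With a random initial point this includes second-order stationarity. It remains open whether the exponent $2/3$ itself can be attained in this way, whether the constants can be made polynomial in $d$, and whether higher-order smoothness allows larger exponents. Optimality in a given fixed dimension is also not established here, since the lower bound of \cite{CDHS20} uses a dimension that grows with the accuracy.

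\begin{thebibliography}{99}
\bibitem{AP} J. Altschuler and P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
\bibitem{CDHS17} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
\bibitem{CDHS20} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CGT10} C. Cartis, N. Gould and Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{CGT12} C. Cartis, N. Gould and Ph. Toint. On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. \emph{SIAM J. Optim.} 22, 2012.
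\bibitem{Du} S. Du, C. Jin, J. Lee, M. Jordan, B. P\'oczos and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
\bibitem{EG} L. Evans and R. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{GLL} L. Grippo, F. Lampariello and S. Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.} 23, 1986.
\bibitem{HJ} C. He and X. Jiang. Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.
\bibitem{JNJ} C. Jin, P. Netrapalli and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
\bibitem{BSLS} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT, 2022.
\bibitem{KR} A. Khaled and P. Richt\'arik. Better theory for SGD in the nonconvex world. \emph{Trans. Mach. Learn. Res.}, 2023.
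\bibitem{Lee} J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
\bibitem{LZZ} Y. Liu, Z. Zeng and J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.
\bibitem{MSV} T. Mamalis, D. Stipanovi\'c and P. Voulgaris. Accelerated almost-sure convergence rates for nonconvex stochastic gradient descent using stochastic learning rates. arXiv:2110.12634, 2021.
\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.
\bibitem{NP} Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
\bibitem{Oymak} S. Oymak. Provable super-convergence with a large cyclical learning rate. \emph{IEEE Signal Process. Lett.} 28, 2021.
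\bibitem{Ruelle} D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. \emph{J. Stat. Phys.} 85, 1996.
\bibitem{SM} H. Schaeffer and S. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753, 2019.
\bibitem{SGD21} O. Sebbouh, R. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. COLT, 2021.
\bibitem{Zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}

\end{document}
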